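\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Locking by a drifting minority in weakly heterogeneous populations of globally pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Oscillators that interact through short pulses are a standard model for populations of neurons and pacemaker cells \cite{MS,GE}. Their collective behavior is governed by the phase response curve (PRC), which gives the phase shift caused by a pulse. Many model neurons hardly respond while they spike, so that the PRC and its slope vanish at the threshold. L\"ucken and Yanchuk \cite{LY1,LY2} found that large populations of identical oscillators of this kind synchronize in an unusual way. The one-cluster state is a saddle whose multipliers all equal one, and single oscillators escape from it along homoclinic orbits. In simulations with PRCs skewed towards late phases, the escapes nevertheless become ever rarer. Such a balance looks fragile, and its relevance to real populations depends on whether synchrony survives when the frequencies differ.

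We show that it can survive in a stronger form. Consider an excitatory PRC that vanishes quadratically on both sides of the spike. Let the frequencies have a small spread $\delta$ and be drawn from a continuous law that is unbounded above and has a finite moment of order $1/2$, such as a Gaussian or a Lorentzian. Extreme detunings are cut off at a level independent of $\delta$. Suppose that the PRC has larger curvature just before the spike than just after it, and that the initial phases are random in a short arc whose length does not depend on $\delta$.

Then, in a large population, all oscillators lock forever, except for a fraction that vanishes with $\delta$. The fastest ones keep drifting, and it is their pulses that hold the cluster together. For power-law tails, the unlocked fraction has the exact order $1/\log(1/\delta)$. If the inequality between the curvatures is reversed, a population started in phase does not remain in one tight cluster. These results hold for every coupling strength and involve no averaging or mean-field approximation.

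\subsection{Pulse-coupled oscillators with different frequencies}

Mirollo and Strogatz \cite{MS} proved that identical leaky integrate-and-fire oscillators synchronize from almost every initial state. In their model a pulse can lift another oscillator to the threshold. This absorption can also synchronize slightly different units, as shown by Bottani \cite{Bo} and by Senn and Urbanczik \cite{SU}. It does not occur for the PRCs considered here.

Tsodyks, Mitkov and Sompolinsky \cite{TMS} found that weak inhomogeneity splits an integrate-and-fire network with pulses of finite width into a locked and an unlocked part. They reported that the unlocked fraction stays finite as the inhomogeneity vanishes. This is the earlier picture closest to ours. Chow \cite{Ch} analyzed fully locked states of weakly heterogeneous networks. Partially locked states of averaged models are usually computed from self-consistency equations \cite{Da,TTF}.

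Heterogeneity is known to improve stability in other settings, for instance for asymmetrically coupled type I oscillators \cite{BV}, see also \cite{MZM}. We are not aware of earlier work containing the logarithmic law or the stabilization mechanism established below.

\subsection{Phase-response curve as a parameter}

Let $\varkappa>0$ be the coupling strength. We assume throughout that $Z\in C^3[0,2\pi]$ is positive on $(0,2\pi)$, that $Z$ and $Z'$ vanish at both ends, and that
\begin{equation}
a=\frac{\varkappa}{2}Z''(0)>0,\qquad b=\frac{\varkappa}{2}Z''(2\pi)>0. \label{ab}
\end{equation}
The family studied in \cite{LY1} is
\[
Z_\beta(\varphi)=1-\cos\Bigl(2\beta\varphi+\frac{1-2\beta}{2\pi}\varphi^2\Bigr).
\]
For $0<\beta<1$ it satisfies these assumptions with $a=2\varkappa\beta^2$ and $b=2\varkappa(1-\beta)^2$.

The following heuristic calculation explains the role of $a$ and $b$ in a population of size $N$. An oscillator at a small distance $x$ ahead of a cluster moves away by $ax^2$ per cycle, and its pulses contract the cluster at the rate $2bx/N$. At a distance $x$ behind, it approaches by $bx^2$ per cycle and expands the cluster at the rate $2ax/N$. A full turn, starting and ending at distance $\varepsilon$, therefore changes the logarithm of the cluster width by about
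\[
-\frac{2}{N}\Bigl(\frac ba-\frac ab\Bigr)\log\frac1\varepsilon .
\]
For $a<b$, a drifting fraction of order $1/\log(1/\varepsilon)$ should thus supply a contraction of order one.

\subsection{System description}

We study the system
\begin{equation}
\frac{d\varphi_j}{dt}=1+\omega_j,\qquad |\omega_j|\le\omega_*,\qquad j=1,\dots,N, \label{sys}
\end{equation}
where $\omega_*\le 1/2$ is a sufficiently small constant depending only on $Z$ and $\varkappa$. Instead of resetting the phases, we let them run over $\mathbb R$ and extend $Z$ periodically. An oscillator fires when its phase reaches a multiple of $2\pi$. Each spike replaces every phase $\varphi$ by
\[
\mu(\varphi)=\varphi+\frac{\varkappa}{N}Z(\varphi).
\]
Simultaneous spikes act one after another.

We assume $N\ge2\zeta$, where $\zeta=\varkappa\max|Z'|$. Then $\mu$ is increasing and fixes the multiples of $2\pi$, so a pulse never triggers a spike. We also have a \emph{comparison principle}: if $\omega_i\le\omega_j$, the inequality $\varphi_i\le\varphi_j$ persists. It applies equally to \emph{virtual} oscillators, which receive all pulses but emit none.

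Spikes of one oscillator are at least $e^{-\zeta}$ apart. Indeed, as long as this is true, an oscillator receives at most $N$ pulses in any shorter time after its own spike. Its phase then advances by at most $2e^{-\zeta}(1+\zeta/N)^N\le2$. In particular, solutions exist for all $t\ge0$.

Two oscillators are \emph{locked} if $\sup_{t\ge0}|\varphi_i-\varphi_j|<\infty$, that is, if their spike counts differ by a bounded amount. Let $u_N$ be the fraction of oscillators outside the largest locked group, and let
\[
R_1(t)=\Bigl|\frac1N\sum_{j}e^{i\varphi_j(t)}\Bigr|.
\]

\section{Main results}

Let $\xi_1,\xi_2,\dots$ be independent copies of a random variable $\xi$ such that
\begin{equation}
\xi\text{ has no atoms},\qquad \PP(\xi>s)>0\text{ for all }s,\qquad \EE\sqrt{|\xi|}<\infty. \label{law}
\end{equation}
The detuning $\omega_j$ is the point of $[-\omega_*,\omega_*]$ nearest to $\delta\xi_j$. The initial phases are uniform in $[\pi-r,\pi]$, and independent of each other and of the detunings. The value $r=0$ gives the one-cluster state. We write
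\[
\Lambda=\log(1/\delta).
\]

\begin{theorem}\label{main}
Assume (\ref{law}) and $a<b$. There is $r_0>0$ such that, for each $r\in[0,r_0]$ and each $0<\delta<\delta_0(r)$, the following statements hold almost surely for all sufficiently large $N$. Here $o(1)$ denotes deterministic quantities that tend to zero with $\delta$.
\begin{enumerate}
\item[(i)] $u_N\le o(1)$ and $\displaystyle\liminf_{t\to\infty}\frac1t\int_0^tR_1(s)\,ds\ge1-o(1)$.
\item[(ii)] If $\PP(\xi>s)\asymp s^{-\alpha}$ as $s\to\infty$ with $\alpha>1/2$, as for the Lorentzian law, then
\[
\frac{c}{\log(1/\delta)}\le u_N\le\frac{C}{\log(1/\delta)}.
\]
If $\xi$ is Gaussian, then $c/\Lambda\le u_N\le\Lambda^{-c}$.
\item[(iii)] If $r=0$, a group of $(1-o(1))N$ oscillators has all its phase differences below $C\sqrt\delta\,\Lambda$ for all $t\ge0$.
\end{enumerate}
The positive constants $r_0,c,C$ depend only on $Z$, $\varkappa$ and the law of $\xi$.
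\end{theorem}

\begin{theorem}\label{conv}
Assume (\ref{law}), $a>b$ and $r=0$. There is $u_*>0$, independent of $\delta$, with the following property. For each sufficiently small $\delta>0$, almost surely for all sufficiently large $N$, no group of more than $(1-u_*)N$ oscillators keeps its phase differences below $u_*$ for all $t\ge0$.
\end{theorem}

Theorems \ref{main}(iii) and \ref{conv} show that, for $a\ne b$, the sign of $b-a$ decides whether the one-cluster state survives weak disorder of the type (\ref{law}). For the family $Z_\beta$ the threshold is $\beta=1/2$ at every coupling strength. For a general PRC, the position of the maximum plays no role in this question.

Theorem \ref{main} rests on a deterministic trapping result, Theorem \ref{trap}, whose constants do not depend on $N$.

\section{Dynamics near the one-cluster state}

From now on $c$, $C$ and the constants in $O(\cdot)$ depend only on $Z$ and $\varkappa$, unless stated otherwise. The constants in Lemmas \ref{cycle} and \ref{pot} remain valid when $\omega_*$ is decreased. Angle brackets denote the average over the $N$ oscillators, and $x^\pm=\max(\pm x,0)$.

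\subsection{Return map seen from a probe}

A \emph{probe} is a virtual oscillator $\varphi_0$ used as a reference. Whenever a probe has been chosen, \emph{detunings are measured relative to its detuning}.

We have $2\pi-\mu^N(\pi)\ge\pi e^{-2\zeta}=:2c_0$. Start the probe at a time $s_0$ with phase in $[3,2\pi-c_0]$. For $n\ge1$, let $s_n$ be the first time at which $\varphi_0\ge(2n+1)\pi$. States at $s_n$ are taken after all pulses of that instant, so the probe then lies in $[\pi,2\pi-2c_0]$ modulo $2\pi$. At such a time it may be replaced by any nearby probe. The \emph{cycle} $(s_n,s_{n+1}]$ has length in $[c,C]$, and each oscillator fires at most $C$ times in it.

For a real or virtual oscillator write
\[
X(n)=\varphi(s_n)-\varphi_0(s_n)=2\pi W(n)+x(n),\qquad W\in\mathbb Z,\quad x\in[-\pi,\pi).
\]
Let $\Delta$ denote the increment over one cycle, and put $S_n=\av{|x(n)|+|\omega|}$.

\begin{lemma}\label{cycle}
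There is $\sigma>0$ such that, if $S_n\le\sigma$, every real or virtual oscillator satisfies
\begin{equation}
X(n+1)=f_n(X(n))+g\omega,\qquad c\le g\le C. \label{step}
\end{equation}
The map $f_n$ is the same for all oscillators. It commutes with the shift by $2\pi$, fixes $0$, and obeys $c\le f_n'\le C$. Moreover, $f_n'$ is $C$-Lipschitz and $f_n''\ge c$ almost everywhere on $[-\sigma,\sigma]$. With $p_n=f_n'(0)-1$, we have for $|x|\le\pi$
\begin{align}
f_n(x)&=(1+p_n)x+qx^2,\qquad c\le q=q_n(x)\le C, \label{ric}\\
f_n(x)&=x+a(x^+)^2+b(x^-)^2+O(|x|^3+|x|S_n), \label{far}\\
p_n&=\av{2ax^--2bx^+}+O\bigl(\av{x^2+|\omega|}\bigr). \label{rate}
\end{align}
In particular, $|p_n|\le CS_n$.
\end{lemma}

\begin{proof}
Number the $m\le CN$ pulses of the cycle. Let $y_i\in[-\pi,\pi)$ be the phase of the probe, modulo $2\pi$, just before pulse $i$. Between pulses $\dot X=\omega$, and pulse $i$ acts by
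\[
\mu_i(X)=X+\frac\varkappa N\bigl(Z(y_i+X)-Z(y_i)\bigr).
\]
Put $f_n=\mu_m\circ\dots\circ\mu_1$. Each $\mu_i$ fixes $2\pi\mathbb Z$, and $|\mu_i'-1|\le\zeta/N$, $|\mu_i''|\le C/N$. All partial compositions therefore have first derivative in $[c,C]$ and bounded second derivative. This gives (\ref{step}).

Choose $W(n)=0$. Throughout the cycle $|X|\le C(|x|+|\omega|)$. If oscillator $k$ emits pulse $i$, then $y_i=-X_k$ modulo $2\pi$ at that moment. Hence
\begin{equation}
\frac1N\sum_i|y_i|\le CS_n,\qquad \frac1N\sum_iy_i^2\le C\av{x^2+|\omega|}. \label{ys}
\end{equation}
The bound $|Z(y+X)-Z(y)|\le C|X|(|X|+|y|)$ now shows that, throughout the cycle,
\[
X=x+O(x^2+|x|S_n+|\omega|).
\]
An oscillator with $|x|+|\omega|$ below a small constant stays close to the probe and fires exactly once. The others form a fraction $O(\av{x^2+|\omega|})$. Thus $m=N(1+O(S_n))$, and (\ref{rate}) follows from
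\[
\log f_n'(0)=\frac1N\sum_i\bigl(2ay_i^+-2by_i^-+O(y_i^2)\bigr)
\]
together with $S_n^2\le C\av{x^2+|\omega|}$.

Next, $|\mu_i(x)-\mu(x)|\le C|x||y_i|/N$. Replacing the factors one by one gives
\[
f_n(x)=\mu^N(x)+O(|x|S_n).
\]
Taylor expansion of $\mu^N$ proves (\ref{far}). The first $N$ iterates of $x$ stay at a distance comparable to $|x|$ from $2\pi\mathbb Z$. Since $Z$ is positive with quadratic zeros, $cx^2\le\mu^N(x)-x\le Cx^2$ on $[-\pi,\pi]$.

Finally, $f_n''(x)$ is a sum of $m$ values of $Z''$ with weights in $[c/N,C/N]$. Let $|x|\le\sigma_1$, a small constant. By (\ref{ys}), all but $CNS_n$ of the arguments lie in a neighborhood of $0$ where $Z''\ge c$. So $f_n''(x)\ge c$ if $\sigma\le\sigma_1$ is small. This proves (\ref{ric}) for $|x|\le\sigma_1$. For $|x|\ge\sigma_1$, it follows from the comparison with $\mu^N$.
\end{proof}

For small $\sigma$ we have $f_n(-\pi)\ge-\pi+c$ and $f_n(\pi)\le2\pi-c$. As $\omega_*$ is small, $W$ either stays constant in a cycle or increases by one. We call an increase a \emph{slip}. A slip starts at $x\ge c$ and ends at $x\le-c$.

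\subsection{A logarithmic potential}

For real numbers $A,B$ and a cutoff $\ell>0$, define
\begin{align*}
\psi_\ell(x)&=A\log(1+x^+/\ell)+B\log(1+x^-/\ell),\\
\Psi_\ell(X)&=\psi_\ell(x)+(A-B)W\log(1+\pi/\ell).
\end{align*}
The function $\Psi_\ell$ is continuous on $\mathbb R$. Only three pairs $(A,B)$ will occur, all determined by $a$ and $b$, and constants may depend on them.

\begin{lemma}\label{pot}
Let $\sqrt{|\omega|}\le\ell\le1$. Over cycles with $S_n\le\sigma$, where $\sigma$ is sufficiently small,
\begin{align}
\Delta\Psi_\ell(X)&=Aax^+-Bbx^-+O\Bigl(x^2+\ell+\frac{S_n|x|}{|x|+\ell}\Bigr), \label{dpsi}\\
\Delta X&\ge cx^2-C(S_n^2+|\omega|), \label{dX}\\
W(n)-W(m)&\le1+C\sum_{m\le l<n}(\ell+S_l). \label{wind}
\end{align}
\end{lemma}

\begin{proof}
We have $|\Delta X|\le C(x^2+|x|S_n+|\omega|)$ and $|\omega|\le\sqrt{2\omega_*}\,\ell$.

Suppose first that $|x|$ is below a small constant. Then $|x|+\ell$ changes by at most a factor two along the step. Split the step according to (\ref{far}). For $x>0$, the quadratic term contributes
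\[
A\log\Bigl(1+\frac{ax^2}{x+\ell}\Bigr)=Aax+O(x^2+\ell).
\]
For $x<0$, it contributes $-Bb|x|+O(x^2+\ell)$. The rest of the step has length $O(|x|^3+|x|S_n+|\omega|)$, and $|\Psi_\ell'|\le C/(|x|+\ell)$ on it. This gives (\ref{dpsi}).

For larger $|x|$, the step stays away from $2\pi\mathbb Z$. All terms in (\ref{dpsi}) are then $O(1)=O(x^2)$.

Inequality (\ref{dX}) follows from (\ref{ric}) and Young's inequality. For (\ref{wind}) we use the Pr\"ufer angle of oscillation theory, that is, the function of $X$ with derivative $\ell/(x^2+\ell^2)$. It gains at least $2$ per full turn. By the bound on $|\Delta X|$, it gains at most $C(\ell+S_n)$ per cycle.
\end{proof}

Fix $0<\ell\le\sqrt{\omega_*}$ and a set $F$ of oscillators. Oscillator $k$ is given the cutoff $\ell_k=\ell+\sqrt{|\omega_k|}$, which is understood in all averages of $\psi$ and $\Psi$. Put
\[
\bar\ell=\av{\ell_k},\qquad \eta_n=\av{\one_F\frac{|x|}{|x|+\ell}},\qquad \Phi_n=\av{\one_F\psi(x)}.
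\]
We average (\ref{dpsi}) and use (\ref{dX}) to bound the terms $\av{x^2}$. For a suitable constant $K$, this gives
\begin{align}
\bigl|p_n-\av{2ax^--2bx^+}\bigr|&+\bigl|\Delta\av{\one_F\Psi}-\av{\one_F(Aax^+-Bbx^-)}\bigr| \nonumber\\
&\le K\Delta\av{X}+C(\eta_n+S_n)S_n+C\bar\ell. \label{master}
\end{align}
We apply this when $\eta_n,S_n\le\eta_*$. The constant $\eta_*\le\sigma$ is fixed so small that the term $C(\eta_n+S_n)S_n$ can be absorbed in each application.

\paragraph*{The balance inequality for $a<b$.}
In this case we fix $A,B$ with
\begin{equation}
2a/b<B<A<2b/a. \label{AB}
\end{equation}
The outer inequalities and (\ref{master}) give
\[
p_n+\Delta\av{\one_F\Psi-KX}\le-cS_n+C\av{\one_{F^c}|x|}+C\bar\ell .
\]
The middle inequality makes the gain per turn positive when $\omega_*$ is small:
\[
G_k:=(A-B)\log(1+\pi/\ell_k)-2\pi K\ge c\log(1/\ell_k)>0.
\]
Suppose that the oscillators outside $F$ do not slip. Summing over $m\le l<n$, we obtain
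\begin{align}
\sum_l p_l+\Phi_n&+\av{\one_FG\,(W(n)-W(m))} \nonumber\\
&\le\Phi_m+C+\sum_l\bigl(-cS_l+C\av{\one_{F^c}|x(l)|}+C\bar\ell\bigr). \label{bal}
\end{align}
The second and third terms on the left are nonnegative.

We also need an upper bound for $\Phi_n$. If at most a fraction $1/A$ of the population has $|x|>\ell$, Jensen's inequality applied to these oscillators yields
\begin{equation}
e^{\Phi_n}\le2^A(1+AS_n/\ell). \label{jensen}
\end{equation}

\section{Appearance and stability properties of the locked cluster}

In this section $a<b$, and $A,B$ satisfy (\ref{AB}) unless stated otherwise. For a scale $\varepsilon$, put
\[
Q_n=\exp\av{\psi_{\varepsilon+\sqrt{|\omega|}}(x(n))}\ge1.
\]
This quantity is bounded by a constant when all $|x_j|\le\varepsilon$.

\subsection{Fast oscillators trap the slow ones}

\begin{theorem}\label{trap}
Let $a<b$. There are constants $\theta,C_0>0$, depending only on $Z$ and $\varkappa$, with the following property. Suppose that $0<\varepsilon\le\theta$ and that, relative to some probe,
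\begin{enumerate}
\item[(H1)] $\av{\sqrt{|\omega|}}\le\theta\varepsilon$;
\item[(H2)] a fraction at least $C_0/\log(1/\varepsilon)$ has $\omega_j\ge\varepsilon^2$;
\item[(H3)] a fraction at least $1-\theta$ has $Q_0|x_j(0)|\le\theta\varepsilon$.
\end{enumerate}
Choose $W(0)=0$ for all oscillators. Then:
\begin{enumerate}
\item[(a)] Every real or virtual oscillator with $|\omega|\le\theta\varepsilon^2$ and $Q_0|x(0)|\le\theta\varepsilon$ satisfies
\[
|X(n)|\le C\bigl(Q_0|x(0)|e^{-c\varepsilon n}+|\omega|/\varepsilon\bigr)\quad\text{for all }n.
\]
\item[(b)] Every oscillator with $\omega\le\theta\varepsilon^2$ slips at most once and is locked to the probe.
\item[(c)] The set $U$ of oscillators with $\limsup W(n)/n>0$ satisfies
\[
\av{\one_U\sqrt{|\omega|}}\ge\frac{c\,\varepsilon}{\log(1/\varepsilon)}.
\]
\item[(d)] The upper time average of $1-R_1$ is at most $C(u+\varepsilon)$, where $u$ is the fraction with $\omega_j>\theta\varepsilon^2$.
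\end{enumerate}
\end{theorem}

For example, take identical oscillators and speed up a fraction between $C_0/\log(1/\varepsilon)$ and $\theta$ of them by $\varepsilon^2$. If the population starts in an arc of length $\theta\varepsilon/2$, all the other oscillators merge exponentially into one cluster.

\begin{proof}[Proof of (a) and (b)]
Let $F$ be the whole population and $\ell=\gamma\varepsilon$. We first fix a window length $T=\lceil C/\varepsilon\rceil$ and the constant $C_0$, then a small $\gamma$, and finally $\theta\le\gamma$. Note that $\bar\ell\le2\gamma\varepsilon$.

Call the oscillators in (a) the core. By (H1) and (H3), at most a fraction $\sqrt\theta+\theta\le2\sqrt\theta$ lies outside it. We prove by induction that $|X|\le\eta_*\ell/2$ on the core. Suppose this holds up to time $n$. For small $\theta$, it implies $\eta_l,S_l\le\eta_*$ and (\ref{jensen}) for all $l\le n$.

\emph{Step 1: the sum of $S_l$ over any $T$ consecutive times in $[0,n]$ is at least $1$.}
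Suppose it is smaller on some window. The products $E_l$ of the factors $1+p$, taken from the start of the window, then lie in $[c,C]$. Take an oscillator with $\varepsilon^2\le\omega\le\varepsilon$ and put $z=x/E$. In a cycle without a slip, (\ref{step}) and (\ref{ric}) give
\[
c(z^2+\varepsilon^2)\le\Delta z\le C(z^2+\varepsilon).
\]
Between slips, $z$ therefore spends at most $C/\varepsilon$ cycles in $|z|\le\varepsilon$. It spends at most $2+C2^{-i}/\varepsilon$ cycles in $2^i\varepsilon\le|z|\le2^{i+1}\varepsilon$. As $|z|\le C$, a slip occurs within every $C/\varepsilon$ cycles. We choose $T$ so that the window contains two slips.

Between these slips, $z$ increases from a negative value to at least $c$. By (\ref{step}), its first value above $\sqrt\varepsilon$ is at most $C\sqrt\varepsilon$. From then on $\Delta\log z\le Cz$. Hence this oscillator has $\sum|x|\ge c\log(1/\varepsilon)$ over the window.

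By (H1), at most a fraction $\sqrt\varepsilon\le1/\log(1/\varepsilon)$ has $\omega>\varepsilon$. So (H2) gives $\sum S_l\ge c(C_0-1)$, a contradiction for large $C_0$.

\emph{Step 2: contraction.}
Step 1 shows that
\begin{equation}
\sum_{l=m}^nS_l\ge\frac{n+1-m}{T}-1. \label{active}
\end{equation}
For a core oscillator, (\ref{step}) and (\ref{ric}) give
\[
|X(l+1)|\le e^{p_l+C\ell}|X(l)|+C|\omega|.
\]
If $\gamma$ is small, (\ref{bal}) and (\ref{active}) imply
\[
\exp\sum_{l=m}^n(p_l+C\ell)\le C\exp\Bigl(\Phi_m-c\sum_{l=m}^nS_l-c\varepsilon(n+1-m)\Bigr).
\]
For $m=0$ we use $e^{\Phi_0}\le\gamma^{-A}Q_0$. The sum of the right-hand sides over $1\le m\le n$ is at most $C/\varepsilon+C/\ell$. This follows from (\ref{jensen}) and
\[
\sum_mS_m\exp\Bigl(-c\sum_{l=m}^nS_l\Bigr)\le\int_0^\infty e^{-cs}\,ds.
\]
We obtain (a) at time $n+1$, with a constant that depends on $\gamma$ but not on $\theta$. Its right-hand side is at most $2C\theta\varepsilon\le\eta_*\ell/2$ for small $\theta$. This closes the induction.

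For (b), compare the oscillator with a virtual one of detuning $\theta\varepsilon^2$ started at $X=2\pi$. The virtual oscillator stays below $2\pi+\ell$. Since $W$ never decreases, the claim follows.
\end{proof}

\subsection{The drifting group cannot be too small}

\begin{proof}[Proof of (c) and (d)]
Apply (\ref{master}) with $(A,B)=(1,-1)$. It gives
\[
\Delta\av{\Psi+KX}\ge cS_n-C\bar\ell.
\]
Write $\Sigma_n=\sum_{l<n}S_l$. By (\ref{active}), the last term can be absorbed after summation, provided that $\gamma$ was chosen small enough. Using (\ref{wind}) on $U$ and $W(n)=o(n)$ outside $U$, we find
\[
c\Sigma_n\le C\log(1/\varepsilon)\bigl(1+\av{W(n)}\bigr)
\le C\log(1/\varepsilon)\av{\one_U(n\ell_k+\Sigma_n)}+o(n).
\]
Divide by $\Sigma_n\ge n/T-1$ and let $n\to\infty$. By (b), members of $U$ have $\omega_k>\theta\varepsilon^2$, so $T\ell_k+1\le C\sqrt{\omega_k}/\varepsilon$. This proves (c).

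For (d), the Cauchy--Schwarz inequality gives $S_n^2\le C\varepsilon^2+4\sqrt\theta\av{x^2}$. By (b), $\av{X(n)-X(0)}\le C(1+un)$. Summing (\ref{dX}) therefore bounds the upper average of $\av{x^2}$ over cycles by $C(u+\varepsilon)$. During each cycle,
\[
1-R_1\le\av{1-\cos(\varphi-\varphi_0)}\le C\av{x^2+|\omega|},
\]
and cycle lengths lie in $[c,C]$.
\end{proof}

\subsection{Random frequencies}

\begin{proof}[Proof of Theorem \ref{main}]
Here constants may also depend on the law of $\xi$. Define $\xi_\delta$ and $\varepsilon$ by
\begin{equation}
\PP(\xi>\xi_\delta)=3C_0/\Lambda,\qquad \varepsilon^2=\delta\xi_\delta/2. \label{eps}
\end{equation}
By (\ref{law}), $\xi_\delta\to\infty$ and $\xi_\delta\le C\Lambda^2$. Thus
\[
\sqrt\delta=o(\varepsilon),\qquad \varepsilon\le C\sqrt\delta\,\Lambda,\qquad \log(1/\varepsilon)\sim\Lambda/2.
\]
Consider a probe of detuning $\delta\xi_*$ with any fixed $\xi_*\ge0$. For small $\delta$, the strong law of large numbers gives (H1) and (H2) for all large $N$.

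If $r=0$, we take $\xi_*=0$ and start the probe at $\pi$. Then (H3) is trivial, and Theorem \ref{trap}(a) proves (iii). If $0<r\le r_0$, then (H3) holds at some later time, by Theorem \ref{enter} in the Appendix.

In both cases, parts (b) and (d) prove (i), since
\[
u_N\le u\le2\,\PP(\xi>\theta\xi_\delta/2)=o(1).
\]
This probability is $O(1/\Lambda)$ for power-law tails and at most $\Lambda^{-c}$ for a Gaussian law. These are the upper bounds in (ii).

Both kinds of law satisfy $\PP(\xi>\lambda s)\le C\lambda^{-\alpha}\PP(\xi>s)$ for $\lambda,s\ge1$, with some $\alpha>1/2$. Part (c) therefore gives, for fixed $\lambda$ and large $N$,
\[
\frac{c\sqrt{\xi_\delta}}{\Lambda}
\le\frac{|U|}{N}\sqrt{\lambda\xi_\delta}+2\,\EE\bigl[\sqrt\xi;\ \xi>\lambda\xi_\delta\bigr]
\le\sqrt{\xi_\delta}\Bigl(\frac{|U|}{N}\sqrt\lambda+\frac{C\lambda^{1/2-\alpha}}{\Lambda}\Bigr).
\]
Choosing $\lambda$ large yields $|U|/N\ge c/\Lambda$. No member of $U$ is locked to the majority, so $u_N\ge c/\Lambda$.
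\end{proof}

\section{Break-up of the cluster for $a>b$}

\begin{proof}[Proof of Theorem \ref{conv}]
Fix $A,B$ with $2b/a<A<B<2a/b$. Choose $\xi_*$ with $\PP(\xi>\xi_*)<\eta_*/2$, and let $\xi^*>\xi_*$ be a large number. Take a positive $u_*$ smaller than both $\eta_*/5$ and $\PP(\xi>\xi^*)$.

Suppose that a group as in the theorem exists. Start a probe of detuning $\delta\xi_*$ and a virtual oscillator $y$ of detuning $\delta\xi^*$ at the phase $\pi$. For large $N$, the group contains an oscillator slower than the probe and one faster than $y$. By comparison, both virtual oscillators stay within the range of the group. Hence $S_n\le\eta_*$ for all $n$, and $0<X_y(n)\le u_*$ for $n\ge1$.

Let $F$ be the set of oscillators faster than the probe, and let $\ell=\sqrt\delta$. Then $\eta_n\le\eta_*$. Outside $F$ we have $-\pi\le X\le0$, so these oscillators contribute $2a|x|$ to the main term of (\ref{rate}). Therefore (\ref{master}) gives
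\[
\log(1+p_n)+\Delta\av{\one_F\Psi+KX}\ge cS_n-C\bar\ell\ge-C\bar\ell,
\]
where we have also absorbed $p_n^2\le CS_n^2$. Since $A<B$ and $\omega_*$ is small, $\Psi+KX$ decreases over a full turn. Thus $\av{\one_F\Psi+KX}$ is bounded above in time, and
\[
\liminf_{n\to\infty}\frac1n\sum_{l<n}\log(1+p_l)\ge-C\bar\ell.
\]

On the other hand, the relative detuning of $y$ is $\omega_y=\delta(\xi^*-\xi_*)$, and
\[
\frac{X_y(n+1)}{X_y(n)}=1+p_n+qX_y(n)+\frac{g\omega_y}{X_y(n)}\ge(1+p_n)(1+c\sqrt{\omega_y}).
\]
As $X_y$ is bounded, $c\sqrt{\omega_y}\le C\bar\ell$. For large $N$ this means
\[
\sqrt{\xi^*-\xi_*}\le C\bigl(1+\EE\sqrt{|\xi-\xi_*|}\bigr),
\]
which is false if $\xi^*$ was chosen large enough.
\end{proof}

\section{Conclusions}

We have considered excitatory PRCs that vanish quadratically at the spike, and weak frequency disorder with an unbounded upper tail as in (\ref{law}). If $Z''(0)<Z''(2\pi)$, a large population with random phases in a short arc reaches a state in which nearly all oscillators are permanently locked. The escapes that make the one-cluster state unstable are taken over by the fastest oscillators. Each of their turns contracts the cluster by a logarithmically large amount, so a logarithmically small fraction of them suffices. If $Z''(0)>Z''(2\pi)$, the turns expand the cluster, and a population started in phase does not stay together.

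Several cases are not covered. They include $Z''(0)=Z''(2\pi)$, initial phases spread over the whole circle, and frequency laws with no fast tail in the sense of (H1) and (H2), such as the uniform law. Theorem \ref{conv} does not identify the state reached after the break-up. The simulations in \cite{LY1} suggest two clusters.

\section{Appendix: Entrance into the trapping region}

As long as the cluster is much wider than $\sqrt\delta$, the detunings have little effect. The contraction must then come from oscillators that leave because they are in front. We have to make sure that they leave in small portions, and we do this by controlling cross-ratios. Cross-ratios are exactly conserved for sinusoidal coupling \cite{WS,MMS}, and bounds on their distortion are a standard tool in one-dimensional dynamics \cite{MvS}.

\begin{theorem}\label{enter}
Assume (\ref{law}) and $a<b$, and define $\varepsilon$ by (\ref{eps}). There are $r_0,\xi_*>0$ such that, for $0<r\le r_0$ and $0<\delta<\delta_0(r)$, almost surely for all large $N$, condition (H3) holds at some time for some probe of detuning $\delta\xi_*$.
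\end{theorem}

\noindent\textit{Proof.}
Choose $\xi_*>0$ with $\PP(|\xi|>\xi_*)<\theta/4$, and put $P_*=\PP(\xi>\xi_*)$. We then choose a large integer $M=1/\nu$, then $r_0$, and then $\delta_0$. The symbol $o(\cdot)$ refers to $\delta\to0$, and $C'$ may depend on all data except $\delta$ and $N$. We use the cutoff $\ell=\sqrt\delta$ and the pair (\ref{AB}).

\paragraph*{Markers and stages.}
The \emph{markers} $v_i$, $i\in\mathbb Z$, are virtual oscillators of detuning zero with
\[
v_i(0)=\pi-(i-\tfrac12)r\nu\quad(1\le i\le M),\qquad v_{i+M}=v_i-2\pi.
\]
Call a real oscillator \emph{good} if $|\xi_j|\le\Lambda^6$ and it starts at a distance at least $\Lambda^{-3}$ from all markers. Otherwise call it \emph{bad}. The block $\mathcal B_i$ consists of the good oscillators that start between $v_{i+1}$ and $v_i$ modulo $2\pi$.

By the law of large numbers, we may assume that the bad fraction is at most $\Lambda^{-2}$ and that $\bar\ell\le C'\sqrt\delta$. We may also assume that each block holds a fraction $\nu+O(\Lambda^{-2})$ of the population, and that a proportion at least $P_*/2$ of each block has $\xi_j>\xi_*$.

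In \emph{stage} $i=1,2,\dots$ the probe is $v_{i+2}$, and the \emph{core} is the arc $[v_{i+M-2},v_{i+1}]$. We count cycles from the start of the stage, denote the length of the core by $d_n$, and put $L_i=\log(1/d_0)$. The stage ends when $v_i$ has slipped. The whole procedure stops as soon as
\[
d_n<\delta^{1/2-\nu}.
\]

Write $[v,w]=|\sin((v-w)/2)|$. We consider all cross-ratios
\[
\frac{[v,w]\,[v',w']}{[v,v']\,[w,w']}
\]
of four distinct points on the circle, of which three are markers and the remaining one is a marker or a good oscillator. Put $D=C_1(i+\log M)$, where $C_1$ is a large constant. We prove by induction over cycles that, until the stop:
\begin{enumerate}
\item[(I1)] each cross-ratio has changed by a factor at most $e^D$ since $t=0$;
\item[(I2)] no good oscillator has met a marker;
\item[(I3)] $d_n\le e^{-L_i/2}$ and $L_i\ge\frac12(1+c\nu)^{i-1}L_1$.
\end{enumerate}
Since $L_1\ge\log(1/r)$, we can choose $r_0$ so that (I3) implies $D\le\nu^2L_i$. Since $L_i\le\Lambda$, it also implies $e^D\le\Lambda^{C'}$. By (I1), cross-ratios of markers lie between $e^{-2D}$ and $e^{2D}$.

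\paragraph*{Consequences of the cross-ratio bound.}
Suppose that some marker is at a distance at least $c$ from the probe. Form the cross-ratio of this marker, the probe, $v_{i+1}$ and any further marker $v$. It gives
\begin{equation}
|x_v|\le Ce^{2D}x_{v_{i+1}}. \label{near}
\end{equation}
This applies at the end of a stage and at the start of the next one, to all markers except the one that has just slipped. At $t=0$ it holds for all markers.

Let $\rho_n=|x_{v_{i+M-2}}|/x_{v_{i+1}}$. By (\ref{near}), $\rho_0\le Ce^{2D}$. By (\ref{ric}), $\Delta\log\rho_n\le-cd_n$. During the stage, $[v_i,v_{i+1}]\le C[v_i,v_{i+M-2}]$. The cross-ratio of these three markers and the probe therefore gives $\rho_n\ge ce^{-2D}$. Hence
\begin{equation}
\sum_nd_n\le CD, \label{sumd}
\end{equation}
and the probe and the two ends of the core have mutual distances at least $d'=d_ne^{-CD}$.

Let $v$ be a marker, and let $w$ be another marker or a good oscillator within $d'/10$ of it. Two of the three markers just mentioned, say $v'$ and $w'$, are at least $d'/2$ away from $v$. Then $[v,v'][w,w']/[v',w']\ge cd'$. Using (I1), we conclude in all cases that
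\begin{equation}
[v,w]\ge
\begin{cases}
d_ne^{-CD},& w\text{ a marker},\\
d_ne^{-CD}\Lambda^{-3},& w\text{ good}.
\end{cases} \label{sep}
\end{equation}
One cycle changes these distances by a bounded factor and by a much smaller term $O(\delta\Lambda^6)$. So (\ref{sep}) persists through the next cycle up to a constant factor, and (I2) is preserved.

By (\ref{sumd}), a stage has at most $CD\delta^{-1/2+\nu}$ cycles. Consequently, over a stage,
\begin{equation}
\sum_n\bar\ell=o(1),\qquad \sum_n\frac{\delta\Lambda^6}{[v,w]}=o(1). \label{negl}
\end{equation}

\paragraph*{Contraction during a stage.}
Let $F$ consist of the bad oscillators and of $\mathcal B=\mathcal B_i\cup\mathcal B_{i-1}\cup\mathcal B_{i-2}$. All other oscillators lie in the core, and $\eta_n,S_n\le\eta_*$ for small $\nu$. For members of $\mathcal B$, choose $0<X<2\pi$ and put
\[
\chi(X)=
\begin{cases}
A\log(X/\pi),&X\le\pi,\\
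B\log(2-X/\pi),&X\ge\pi.
\end{cases}
\]
They have $|x|\ge d'\ge\ell_k$, so $\psi+GW$ and $\chi$ have the same increments up to $O(1)$. For a bad oscillator, $\psi+GW$ can decrease by at most $C\Lambda$.

Write $\chi_n(\mathcal A)=\av{\one_{\mathcal A}\chi(X(n))}$. Since $\Delta\log d_n\le p_n+Cd_n$, inequalities (\ref{bal}), (\ref{sumd}) and (\ref{negl}) give
\begin{equation}
\log d_n+\chi_n(\mathcal B)+c\sum_{l<n}S_l\le-L_i+\chi_0(\mathcal B)+CD. \label{stage}
\end{equation}
Here $0\ge\chi_n(\mathcal B)\ge C\nu\log d_n-CD$. This proves $d_n\le e^{-L_i/2}$, and also $\sum S_l\le C\Lambda$.

Suppose that the stage ends at time $n$. By (\ref{near}) and (\ref{sep}), we have $\log d_n=-L_{i+1}+O(D)$ and
\[
\chi_0(\mathcal B_i)=-A\nu L_i+O(D),\qquad \chi_n(\mathcal B_{i-2})=-B\nu L_{i+1}+O(D).
\]
Passing to the next probe changes $\chi_n(\mathcal B_i\cup\mathcal B_{i-1})$ by $O(D)$. Define
\[
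H_i=(1+B\nu)L_i-\chi_0(\mathcal B_{i-1}\cup\mathcal B_{i-2}),
\]
so that $L_i\le H_i\le\frac32L_i+CD$. Then (\ref{stage}) becomes
\[
H_{i+1}\ge H_i+(A-B)\nu L_i-CD\ge(1+c\nu)H_i.
\]
This proves the second part of (I3).

\paragraph*{Distortion during a stage.}
To preserve (I1), take a marker $v$ and another marker or good oscillator $w$. Put
\[
\Gamma=\log[v,w]-\frac12\sum_{\text{past pulses}}\log\bigl(\mu'(v)\mu'(w)\bigr).
\]
The sums cancel in a cross-ratio. It thus suffices to show that $\Gamma$ varies by at most $C$ in a stage, with $C$ independent of $C_1$. By (\ref{negl}), its variation between pulses is $o(1)$.

Let a pulse find $v,w$ at the phases $\varphi,\varphi'\in[-\pi,\pi)$ modulo $2\pi$. The jump of $\Gamma$ is always $O(1/N)$. If $|\varphi|,|\varphi'|\le1$, it equals
\[
\frac\varkappa N\Bigl(\frac{Z(\varphi)-Z(\varphi')}{\varphi-\varphi'}-\frac{Z'(\varphi)+Z'(\varphi')}{2}\Bigr)+O\Bigl(\frac{\varphi^2+\varphi'^2}{N}\Bigr).
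\]
The bracket vanishes for a quadratic polynomial, and $Z$ is quadratic to leading order on each side of $0$. So the jump is at most
\begin{equation}
\frac CN\bigl(\varphi^2+\varphi'^2+J\bigr). \label{jump}
\end{equation}
Here $J=\min(|\varphi|,|\varphi'|)$ if $\varphi,\varphi'\in[-1,1]$ have opposite signs, and $J=0$ otherwise.

\emph{The quadratic terms.} By (\ref{ys}), they contribute at most
\[
C\bigl(x_v^2+x_w^2+\av{x^2}+\bar\ell\bigr)
\]
per cycle. For markers and good oscillators, $X$ changes by at most $2\pi$ in a stage, because they cannot pass the probe. The bad oscillators contribute $o(1)$ to the increase of $\av X$, by (\ref{wind}), (\ref{negl}) and $\sum S_l\le C\Lambda$. Moreover,
\[
S_n^2\le C\bigl(d_n^2+\nu\av{x^2}+\bar\ell\bigr),\qquad \sum d_n^2\le CDe^{-L_i/2}\le1.
\]
Summing the average of (\ref{dX}) now gives $\sum\av{x^2}\le C$, and hence $\sum S_n^2\le C$. Applying (\ref{dX}) to $v$ and $w$ gives $\sum(x_v^2+x_w^2)\le C$.

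\emph{The terms $J$.} The last bound shows that, in all but $C$ cycles of a stage, $|x_v|$ and $|x_w|$ are below a small fixed multiple of $\sigma$. Each exceptional cycle contributes $O(1)$ to the sum of (\ref{jump}).

In the other cycles, $J\ne0$ only if the emitting oscillator $k$ lies on the short arc between $v$ and $w$. Say $x_v<x_w$, and put $\lambda=x_w-x_v$. Let $t_k$ be the point of $[0,1]$ nearest to $(x_k-x_v)/\lambda$. If $k$ is good, then
\[
J\le C\bigl(\lambda t_k(1-t_k)+\delta\Lambda^6\bigr).
\]
The uniform convexity of $f_n$ gives
\[
\Delta t_k\le-c\lambda t_k(1-t_k)+C\delta\Lambda^6/\lambda.
\]
Since $0\le t_k\le1$ and there are at most $C$ exceptional cycles, (\ref{negl}) shows that the terms $J$ due to $k$ sum to at most $C$.

All bad emitters together contribute at most $C\Lambda^{-2}\sum(|x_v|+|x_w|+\bar\ell)$ to the sum of (\ref{jump}). This is $o(1)$, because (\ref{dpsi}) with $(A,B)=(1,-1)$ gives $\sum(|x_v|+|x_w|)\le C\Lambda$.

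Thus (I1) is preserved if $C_1$ is large, and the induction is complete. Each stage is finite and $L_i$ grows geometrically, so the procedure stops. At the stop, the length of the core and the distances between its markers lie between $\Lambda^{-C'}\delta^{1/2-\nu}$ and $\delta^{1/2-\nu}$.

\paragraph*{The last stage.}
We now start three new virtual oscillators. The oscillator $y$ starts at the marker $\lfloor\theta M/4\rfloor$ blocks behind the front of the core, and the new probe starts one marker further back. Both have the detuning $\delta\xi_*$. The oscillator $z$ starts at the rear end of the core and has the detuning $-\delta\xi_*$. Write $y_n=X_y(n)>0$ and $d_n=-X_z(n)>0$, and count $n$ and $W$ from this moment.

The good oscillators between $z$ and the probe with $|\xi_j|\le\xi_*$ stay between them. Let $F$ be the rest of the population, which is a fraction at most $\theta$. The good core oscillators ahead of $y$ with $\xi_j>\xi_*$ stay ahead of $y$. They form a fraction at least $\theta P_*/16$, and each has $G_k\ge c\Lambda$.

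It suffices to find $n$ with $Q_nd_n\le\theta\varepsilon$. Suppose there is none. If $d_n\le\varepsilon$, then (\ref{jensen}) with cutoff $\varepsilon$ gives $Q_n\le C(1+S_n/\varepsilon)$. In all cases, therefore,
\begin{equation}
d_n(d_n+S_n)\ge c\varepsilon^2. \label{floor}
\end{equation}
As $\sqrt\delta=o(\varepsilon)$, both $\delta/d_n$ and $\bar\ell$ are $o(d_n+S_n)$. Also $\log Q_n\le\Phi_n+C$ when $d_n\le\varepsilon$, so in all cases
\begin{equation}
\log d_n+\Phi_n\ge\log\varepsilon-C\ge-\Lambda/2-C. \label{low}
\end{equation}

Consider the cycles up to the first time that $y$ slips or $d_n$ exceeds $\delta^{1/4}$. In these cycles $\eta_n,S_n\le\eta_*$, and Lemma \ref{cycle} gives
\[
\frac{d_{n+1}}{d_n}\le1+p_n-cd_n+o(d_n+S_n),\qquad \frac{y_{n+1}}{y_n}\ge1+p_n+cy_n.
\]
Hence
\[
\Delta\log\frac{y_n}{y_n+d_n}\ge cd_n-o(d_n+S_n).
\]
This logarithm is negative and starts above $-C'\log\Lambda$. It follows that
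\begin{equation}
\sum d_l\le C'\log\Lambda+o\Bigl(\sum S_l\Bigr). \label{sumd2}
\end{equation}

Initially, all but a fraction $4\nu$ of the population lies within $\delta^{1/2-\nu}$ of the probe, so $\Phi_0\le C\nu\Lambda$. Now (\ref{bal}) and (\ref{sumd2}) yield
\[
\log d_n+\Phi_n+\av{\one_FG\,W(n)}+c\sum_{l<n}S_l\le-\Lambda/2+C\nu\Lambda.
\]
For small $\nu$, this keeps $d_n$ below $\delta^{1/4}$. Together with (\ref{low}), it gives
\[
\av{\one_FG\,W(n)}+c\sum_{l<n}S_l\le C\nu\Lambda.
\]

If $y$ slips, the oscillators that stay ahead of it have slipped too. The first term is then at least $c\theta P_*\Lambda$, which is impossible for small $\nu$. So the estimates hold for all $n$, and $\sum(d_l+S_l)$ is finite by (\ref{sumd2}). This contradicts (\ref{floor}). \hfill$\square$

\end{document}
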